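# Round Complexity of Parallelized Distributed Model Predictive Control with Consistency Constraints: The Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallelized distributed model predictive control (DMPC), each subsystem minimizes its own cost over a consistency constraint set. These sets contain the previous plans and jointly imply the coupled state constraints. We ask how many rounds the best update of the sets needs to come within $\varepsilon$ of Pareto optimality. We treat linear dynamics, strictly convex quadratic costs, convex local constraints, affine coupled constraints and a strictly feasible initial plan. The sets may constrain the predicted trajectory as a whole. In terms of a condition number $\Gamma\ge36$, and for $\varepsilon\le1/50$, there are three worst-case regimes. If the sets are only translated, the answer is $\Gamma/\varepsilon$ up to a logarithmic factor. If their shape may change, but local constraints are examined only where a subsystem could safely move alone, it is $\Theta(\Gamma/\sqrt\varepsilon)$. A neighbor-to-neighbor algorithm attains this order, given two global bounds at initialization. With complete knowledge of the problem, $O(\Gamma\log(\Gamma/\varepsilon))$ rounds suffice, which is optimal for $\varepsilon\le1/\Gamma$. The last bound is an existence result based on a competitive equilibrium.

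## 1 Introduction

Model predictive control (MPC) is valued for enforcing hard constraints while optimizing performance. In a network, the time for optimization is short, so the subsystems should hold a safe joint plan whenever the computation is stopped. This paper determines how strongly one common way of meeting this requirement limits the speed of optimization.

### 1.1 Distributed MPC

Sequential DMPC handles coupled state constraints by letting neighbors optimize one after another [4]. Consistency constraints [2] and contracts [3] permit simultaneous optimization. Wiltz, Chen and Dimarogonas [1] show that the reference trajectories of such constraints can be updated, provided that the new sets imply the state constraints and contain the previous solutions. Their algorithm translates fixed sets. They observe numerically that iterating it reduces the costs, and they mention that the sets could be varied as well. The speed of the iteration is not analyzed.

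Noncooperative iterations are generally associated with Nash equilibria [5], and Pareto optimality with cooperative schemes [6]. Among distributed methods with feasible iterates, that of [7] reaches a neighborhood of the minimizer of the total cost. The accelerated method of Liu et al. [8], whose approach is applied to DMPC in [9], converges exactly. It exchanges multipliers and requires the coupled constraints acting on each agent to be linearly independent. Its local feasible sets need not contain the previous solutions, so individual costs may rise.

Feasible processes in which nobody loses are classical in economic planning [10]. A recent convergence result for two agents and two goods is given in [11]. The accelerated multiobjective method of [12] is centralized and measures weak Pareto optimality, which in our setting holds as soon as one subsystem attains its own optimum. None of these works determines the speed possible under consistency constraints.

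### 1.2 Contributions

We ask what is gained by varying the sets, and answer this for the linear-quadratic problems of Sec. 2. Theorem 3 gives upper and lower bounds for three classes of updates.

The main constructive result is a distributed update whose Pareto gap after $t$ rounds is at most $288\,\Gamma^2/t^2$. It exchanges only reference trajectories after initialization, needs no rank condition, and never increases any subsystem's cost. No myopic update (Definition 2) achieves a better order, even if it is centralized. In contrast, a fully informed update can converge exponentially. Our constructions use sets on the whole plan, whereas [1] uses one set per prediction stage.

Several ingredients are known. The distributed update builds on accelerated proximal steps [13] with a growing quadratic penalty [14], and on vanishing constraint tightening, cf. [15]. The additional work is to keep these steps safe and individually cost decreasing while the set of acceptable plans shrinks. The informed update uses the equilibrium argument of Arrow and Debreu [16] with Bergstrom's price normalization [17]. Subdividing a straight path according to the available slack is known from network reconfiguration [18].

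Sec. 2 introduces the setting, and Sec. 3 states the main result. The updates are constructed in Sec. 4, and the example in Sec. 5 yields the lower bounds. Sec. 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(z,b)$ for a closed ball, and $\oplus$ for the Minkowski sum. Vector inequalities and the positive part $[\cdot]_+$ are componentwise, and $\mathbf 1$ is the vector of ones. Dropping the subsystem index denotes stacking.

## 2 Preliminaries

### 2.1 System Dynamics and Constraints

Finitely many subsystems $i\in\mathcal V$ have the dynamics

$$x_i[k+1]=A_ix_i[k]+B_iu_i[k]+w_i[k]$$

with bounded disturbances $w_i$. Nominal states and inputs are denoted by $\hat x_i,\hat u_i$. As in [1,19], an auxiliary controller keeps $x_i-\hat x_i$ in a compact convex set $\mathcal P_i$.

The constraints are tightened so that their nominal satisfaction implies their actual satisfaction. The tightened input sets are compact and convex, and the uncoupled state constraint sets are closed and convex. The coupled state constraints are finitely many affine inequalities. Subsystems that share an inequality are *neighbors* and can communicate.

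Given an admissible steady state $(\xi_i,u_{\xi_i})$, the stage cost is

$$l_i(\hat x_i,\hat u_i)=\|\hat x_i-\xi_i\|_{Q_i}^2+\|\hat u_i-u_{\xi_i}\|_{R_i}^2,\qquad Q_i,R_i\succ0 .$$

**Assumption 1 (Terminal ingredients).** Each terminal set is closed, convex, state admissible and invariant under an admissible terminal controller. Under this controller, a nonnegative quadratic terminal cost decreases by at least the stage cost. The coupled constraints hold strictly on the product of the terminal sets.

### 2.2 Plans and Normalization

Fix a time step. The *plan* $z_i$ consists of the nominal initial state and the $N$ nominal inputs, with variables fixed by equality constraints eliminated. The tube condition on the initial state and the uncoupled state, input and terminal constraints define a compact convex set $\mathcal Z_i$. The coupled constraints over the horizon define a polyhedron $\mathcal F$. A joint plan is *feasible* if it lies in $\mathcal Z\cap\mathcal F$, where $\mathcal Z=\prod_i\mathcal Z_i$.

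The finite-horizon cost $J_i$ is a nonnegative, strictly convex quadratic function of $z_i$. We put $J=\sum_iJ_i$.

**Assumption 2 (Initial plan).** A plan $z^0\in\mathcal Z$ is given that satisfies all coupled constraints strictly.

We divide all costs by a common upper bound on $J(z^0)$. After a linear change of coordinates within each subsystem,

$$J_i(z_i)=\|z_i-\zeta_i\|^2+j_i,\qquad j_i\ge0,\qquad J(z^0)\le1. \tag{1}$$

Dividing each coupled inequality by its slack at $z^0$ gives

$$\mathcal F=\{z\mid s(z)\ge0\},\qquad s(z)=\mathbf 1-G(z-z^0).$$

The *condition number* is a given bound $\Gamma\ge\max\{1,\|G\|\}$. It measures how quickly plan changes can use up the initial slack. In particular,

$$s(z)\ge\Gamma b\,\mathbf 1\quad\Longrightarrow\quad\mathcal B(z,b)\subseteq\mathcal F. \tag{2}$$

Let $\varrho_i=J_i(z_i^0)^{1/2}$, so that $\sum_i\varrho_i^2\le1$. A subsystem with $\varrho_i=0$ can be held fixed and removed, so we assume $\varrho_i>0$. We repeatedly use

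$$J_i((1-\tau)z_i+\tau y_i)=(1-\tau)J_i(z_i)+\tau J_i(y_i)-\tau(1-\tau)\|y_i-z_i\|^2. \tag{3}$$

### 2.3 Control Objective

For a feasible plan $z$, define

$$\mathcal D(z)=\{y\in\mathcal Z\cap\mathcal F\mid J_i(y_i)\le J_i(z_i)\ \ \forall i\},\qquad g(z)=\max_{y\in\mathcal D(z)}\big(J(z)-J(y)\big).$$

The *Pareto gap* $g$ is the largest total saving that harms no subsystem, cf. [20]. It vanishes exactly at Pareto optimal plans. Besides steering the subsystems to their steady states, we want to achieve $g\le\varepsilon$ in few rounds.

**Lemma 1.** Let $z^{t+1}\in\mathcal D(z^t)$ for all $t$, and let $g(z^t)\to0$. Then $z^t$ converges to a Pareto optimal plan $z^\infty$, and $\|z^t-z^\infty\|^2\le4g(z^t)$.

*Proof.* If $y\in\mathcal D(z)$, then $\mathcal D(y)\subseteq\mathcal D(z)$ and $g(y)\le g(z)$. The midpoint of $y$ and $z$ also lies in $\mathcal D(z)$, so (3) gives $\|y-z\|^2\le4g(z)$. Hence $(z^t)$ is a Cauchy sequence. Its limit lies in every $\mathcal D(z^t)$ and therefore has gap zero. □

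## 3 Distributed MPC Problems

### 3.1 Local Optimization Problems

In round $t+1$, an *update* provides closed convex consistency constraint sets $\mathcal C_i^{t+1}$. The subsystems then compute in parallel

$$z_i^{t+1}=\arg\min\{J_i(z_i)\mid z_i\in\mathcal Z_i\cap\mathcal C_i^{t+1}\}. \tag{4}$$

Every update has to satisfy the two requirements of [1, Sec. 3.2], stated here for whole plans.

**Assumption 3 (Consistency constraints).** In every round, $\prod_i\mathcal C_i^{t+1}\subseteq\mathcal F$, and $z_i^t\in\mathcal C_i^{t+1}$ for all $i$.

Consequently $z^{t+1}\in\mathcal D(z^t)$. Moreover, the joint plan is feasible whichever subset of the subsystems adopts its new solution.

### 3.2 Classes of Updates

Let $\mathcal S_i(z)$ be the set of all $v_i$ such that replacing $z_i$ by $v_i$ gives a point of $\mathcal F$. Assumption 3 implies

$$\mathcal C_i^{t+1}\subseteq\mathcal S_i(z^t)\cap\mathcal S_i(z^{t+1}). \tag{5}$$

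**Definition 2.** An update has *fixed sets* if, for each $i$, the sets $\mathcal C_i^t$ are translates of one set, which may be tuned to the problem and to $\varepsilon$.

An update is *myopic* if the sets of round $t+1$ are determined by the costs, $G$, $\Gamma$, $\varepsilon$, the plans $z^0,\dots,z^t$, and the sets $\mathcal Z_i\cap\mathcal S_i(z^{t'})$ for $i\in\mathcal V$ and $t'\le t$.

A myopic update may be centralized and may use unlimited computation. It knows everything that local problems posed on safe sets could have revealed so far.

Let $T_{\rm fix}$, $T_{\rm myo}$ and $T_{\rm all}$ be the least number of rounds within which some fixed-set, myopic or unrestricted update, respectively, achieves $g\le\varepsilon$ on every problem of Sec. 2 with condition number $\Gamma$.

### 3.3 Guarantees of the Distributed MPC Problems

**Theorem 3.** Consider the linear-quadratic problems of Sec. 2 under Assumptions 1–3. For $\Gamma\ge36$ and $0<\varepsilon\le1/50$,

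$$\frac{\Gamma}{120\,\varepsilon}\le T_{\rm fix}\le\Big\lceil\frac{10\,\Gamma}{\varepsilon}\ln\frac2\varepsilon\Big\rceil,$$

$$\frac{\Gamma}{2520\sqrt\varepsilon}\le T_{\rm myo}\le\frac{17\,\Gamma}{\sqrt\varepsilon},$$

$$\frac{\Gamma}{36}\ln\frac1{3\varepsilon}\le T_{\rm all}\le\Big\lceil2\Gamma\ln\frac{2\Gamma}\varepsilon\Big\rceil.$$

The upper bounds hold for all $\Gamma\ge1$ and $0<\varepsilon\le1$. The first two are attained with one neighbor-to-neighbor exchange per round, once all subsystems know $\Gamma$ and the cost normalization. The lower bounds already hold for two subsystems.

The theorem follows from Corollaries 7 and 8 and Propositions 9 and 10. First we record that any number of rounds is acceptable in closed loop. The argument is the standard one used in [1].

**Proposition 4.** Let Assumptions 1–3 hold. At each time step, perform finitely many rounds, starting from $z^0$ at $k=0$ and from the shifted previous plan afterwards. Apply the first nominal input together with the auxiliary controller. Then all local problems are feasible, all constraints hold, and the distance of $x_i[k]$ to $\xi_i\oplus\mathcal P_i$ tends to zero. The accumulated nominal cost of each subsystem is at most the cost of its final plan at $k=0$.

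*Proof.* Shift the final plan and append the terminal controller. By tube invariance and Assumption 1, the result is feasible at the next time step. Each cost has decreased by at least the stage cost just incurred. The rounds preserve feasibility and increase no cost. Summation gives the cost bound, and hence $\hat x_i[k|k]\to\xi_i$. The tubes and the tightening give the remaining claims. □

The shift also preserves strict feasibility. Since Algorithm 1 below produces strictly feasible plans, it can be restarted at every time step with a renewed normalization.

### 3.4 Discussion

Varying the sets improves the exponent of $1/\varepsilon$ from $1$ to $1/2$. A further improvement requires information about local constraints beyond the region in which a subsystem can currently move. Network size, horizon and dimension enter the bounds only through $\Gamma$ and the normalization (1).

Pareto optimality cannot be replaced by minimality of $J$. Before normalization, take $J_1=z_1^2$, $J_2=(z_2-2)^2$, $\mathcal Z_i=[-3,3]$, the constraint $z_2\le z_1$, and $z^0=(-2,-3)$. The minimizer $(1,1)$ of $J$ is better than $z^0$ for both subsystems. However, (4) with convex sets never moves $z_1$ past zero.

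## 4 Parallelized DMPC Algorithms

### 4.1 Realization of a Prescribed Step

**Lemma 5.** Let $z$ be feasible, let $v\in\mathcal Z$, and put $d=v-z$. Suppose that $s(z)\ge\Gamma\|d\|\mathbf 1$ and $(v_i-\zeta_i)^Td_i\le0$ for all $i$. Then the sets

$$\mathcal C_i=\mathcal B(z_i,\|d_i\|)\cap\{y_i\mid(v_i-\zeta_i)^T(y_i-v_i)\ge0\} \tag{6}$$

satisfy Assumption 3 at $z$, and (4) returns $v$.

*Proof.* The set $\mathcal C_i$ contains $z_i$ and $v_i$. The product of the sets lies in $\mathcal B(z,\|d\|)$, hence in $\mathcal F$ by (2). Finally,

$$J_i(y_i)-J_i(v_i)=2(v_i-\zeta_i)^T(y_i-v_i)+\|y_i-v_i\|^2, \tag{7}$$

so $v_i$ is the unique minimizer of $J_i$ on the half-space in (6). □

### 4.2 Online Determination of References and Sets

For $\theta>0$, define the penalty

$$\Psi_\theta(z)=\frac8\theta\,\big\|[\theta\mathbf 1-s(z)]_+\big\|^2 .$$

Its partial gradient $\nabla_i\Psi_\theta$ depends only on the predicted states of subsystem $i$ and its neighbors. Choose step sizes in advance such that

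$$\theta_0=1,\qquad0<\tau_t\le\frac{\sqrt{\theta_t}}{6\Gamma},\qquad\theta_{t+1}=(1-\tau_t)\theta_t. \tag{8}$$

**Algorithm 1 (Subsystem $i$).** Set $q_i^0=z_i^0$. For $t=0,1,\dots$:

1. Form the reference $z_i^{\rm ref}=z_i^t+\tau_t(1-\tau_t)(q_i^t-z_i^t)$, and exchange its state trajectory with the neighbors.
2. Compute $p_i=\nabla_i\Psi_{\theta_{t+1}}(z^{\rm ref})$.
3. Find $v_i\in\mathcal Z_i$ that minimizes
$$J_i(v_i)+p_i^Tv_i+\frac1{2\tau_t^2}\|v_i-z_i^{\rm ref}\|^2$$
subject to
$$J_i(v_i)+\Big(\frac1{\tau_t}-1\Big)\|v_i-z_i^t\|^2\le J_i(z_i^t). \tag{9}$$
4. Define $\mathcal C_i^{t+1}$ by (6) with $z=z^t$, so that (4) gives $z_i^{t+1}=v_i$.
5. Set $q_i^{t+1}=z_i^t+(v_i-z_i^t)/\tau_t$.

The problem in step 3 is convex and has the feasible point $z_i^t$. It already provides the solution of (4), so an implementation solves one local problem per round.

**Proposition 6.** Under Assumption 2 and (8), Algorithm 1 is a myopic update that satisfies Assumption 3. For all $t$,

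$$g(z^t)\le2\theta_t,\qquad s(z^t)\ge\frac{\theta_t}2\mathbf 1,\qquad\|z^{t+1}-z^t\|\le\frac{\theta_t}{2\Gamma}. \tag{10}$$

*Proof.* Define

$$E_t(y)=J(z^t)-J(y)+\Psi_{\theta_t}(z^t)+\tfrac12\|q^t-y\|^2 .$$

We show by induction that $z^t$ is feasible and that

$$E_t(y)\le2\theta_t\qquad\text{for all }y\in\mathcal D(z^t). \tag{11}$$

This implies the gap bound in (10). With $y=z^t$, it also gives $\|[\theta_t\mathbf 1-s(z^t)]_+\|\le\theta_t/2$, and hence the slack bound.

At $t=0$ the penalty vanishes. Since $\frac12\|z^0-y\|^2\le\|z^0-\zeta\|^2+\|y-\zeta\|^2$, we have $E_0(y)\le2\|z^0-\zeta\|^2\le2$.

Assume the claim at $t$. Abbreviate $z=z^t$, $\tau=\tau_t$, $\theta=\theta_t$, $\theta^+=\theta_{t+1}$ and $\Psi^+=\Psi_{\theta^+}$. By (8), $\tau\le1/6$ and $\theta^+\ge5\theta/6$.

*Decrease of $E_t$:* Let $y\in\mathcal D(z)$ and $\bar y=(1-\tau)z+\tau y$. By (3), each $\bar y_i$ satisfies (9), so it is feasible in step 3. Since $s(y)\ge0$,

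$$\theta^+\mathbf 1-s(\bar y)\le(1-\tau)\big(\theta\mathbf 1-s(z)\big),$$

and therefore

$$\Psi^+(\bar y)\le(1-\tau)\Psi_\theta(z). \tag{12}$$

Put $M=1/(2\tau^2)$. Then $M\ge18\Gamma^2/\theta\ge8\Gamma^2/\theta^+$. The function $\Psi^+$ is convex and its gradient has Lipschitz constant $16\Gamma^2/\theta^+$. Thus

$$\begin{aligned}\Psi^+(v)&\le\Psi^+(z^{\rm ref})+p^T(v-z^{\rm ref})+M\|v-z^{\rm ref}\|^2,\\ \Psi^+(\bar y)&\ge\Psi^+(z^{\rm ref})+p^T(\bar y-z^{\rm ref}).\end{aligned}$$

By strong convexity, the summed objectives of step 3 at $\bar y$ exceed those at $v$ by at least $M\|v-\bar y\|^2$. Together, these three inequalities give

$$J(v)+\Psi^+(v)+M\|v-\bar y\|^2\le J(\bar y)+\Psi^+(\bar y)+M\|z^{\rm ref}-\bar y\|^2. \tag{13}$$

Here $v-\bar y=\tau(q^{t+1}-y)$ and $z^{\rm ref}-\bar y=\tau\big((1-\tau)q^t+\tau z-y\big)$. The last term of (13) is thus at most

$$\tfrac{1-\tau}2\|q^t-y\|^2+\tfrac\tau2\|z-y\|^2 .$$

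Insert (3) and (12) into (13). The term $-\tau(1-\tau)\|z-y\|^2$ from (3) absorbs $\frac\tau2\|z-y\|^2$, and we obtain

$$E_{t+1}(y)\le(1-\tau)E_t(y)\le2\theta^+\qquad\text{for all }y\in\mathcal D(z). \tag{14}$$

*Feasibility:* The choice $y=z$ in (14) yields

$$\Psi^+(v)+\frac{\|v-z\|^2}{2\tau^2}\le2\theta+J(z)-J(v). \tag{15}$$

Suppose that $v\notin\mathcal F$. Then $\nu:=\|[\theta^+\mathbf 1-s(v)]_+\|/\theta^+>1$, and $s(v)\ge-\theta(\nu-1)\mathbf 1$. Let $\lambda=1/(2\nu-1)$. Since $s(z)\ge\frac\theta2\mathbf 1$, the point $z+\lambda(v-z)$ lies in $\mathcal F$. By (9) and convexity, it lies in $\mathcal D(z)$, so

$$\lambda\big(J(z)-J(v)\big)\le g(z)\le2\theta .$$

Now (15) gives $8\theta^+\nu^2\le2\theta+2\theta(2\nu-1)=4\theta\nu$. This implies $\nu\le3/5$, a contradiction.

Hence $v\in\mathcal D(z)$ and $\mathcal D(v)\subseteq\mathcal D(z)$. Thus (14) proves (11) at $t+1$.

*Consistency constraints:* We now know that $J(z)-J(v)\le g(z)\le2\theta$. By (15) and (8),

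$$\|v-z\|^2\le8\tau^2\theta\le\frac{\theta^2}{4\Gamma^2}.$$

This completes (10) and shows that $s(z)\ge\Gamma\|v-z\|\mathbf 1$. With $d_i=v_i-z_i$, (7) and (9) give

$$-2(v_i-\zeta_i)^Td_i\ge(1/\tau-2)\|d_i\|^2\ge0. \tag{16}$$

Lemma 5 therefore applies.

*Myopia:* By (10), restricting step 3 to $\mathcal B(z_i,\theta/(2\Gamma))$ does not change its solution. By (2), this ball lies in $\mathcal S_i(z)$. Thus only $\mathcal Z_i\cap\mathcal S_i(z)$ is used. □

**Corollary 7.** With $\tau_t=\sqrt{\theta_t}/(6\Gamma)$, Algorithm 1 satisfies

$$g(z^t)\le2\Big(1+\frac t{12\Gamma}\Big)^{-2}.$$

Its plans converge to a Pareto optimal plan, and $T_{\rm myo}\le17\Gamma/\sqrt\varepsilon$ for $0<\varepsilon\le1$.

*Proof.* We have $\theta_{t+1}^{-1/2}\ge\theta_t^{-1/2}(1+\tau_t/2)=\theta_t^{-1/2}+1/(12\Gamma)$. Apply (10) and Lemma 1. The gap is at most $\varepsilon$ after $\lceil12\Gamma(\sqrt{2/\varepsilon}-1)\rceil\le17\Gamma/\sqrt\varepsilon$ rounds. □

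### 4.3 Fixed Consistency Constraint Sets

With smaller steps, the plans of Algorithm 1 can be realized by translating balls.

**Corollary 8.** For $0<\varepsilon\le1$, a myopic neighbor-to-neighbor update with fixed sets achieves $g\le\varepsilon$ within $\lceil10\Gamma\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ rounds.

*Proof.* Run Algorithm 1 with $\tau_t=\tau=\varepsilon/(10\Gamma)$ as long as $\theta_t>\varepsilon/2$. This respects (8). By (10), it ends with $g\le\varepsilon$ within the stated number of rounds.

Let $\eta=\varepsilon/(8\Gamma)$, so that $1/\tau-2\ge1/\eta$. We replace (6) by balls of radius $b_i=\eta\varrho_i$.

If $v_i=\zeta_i$, then $d_i=0$ by (16), and we center the ball at $v_i$. Otherwise we center it at $v_i+b_in_i$, where $n_i=(v_i-\zeta_i)/\|v_i-\zeta_i\|$. This ball contains $v_i$ and lies in the half-space of (6), so (4) still returns $v_i$. Since $\|v_i-\zeta_i\|\le\varrho_i$, (16) gives $\|d_i\|^2+2b_in_i^Td_i\le0$. Hence the ball contains $z_i^t$.

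The product of the balls therefore lies in $\mathcal B(z^t,2\eta)$. As $2\eta\Gamma\le\theta_t/2$, it lies in $\mathcal F$ by (2) and (10). □

### 4.4 An Update Based on a Competitive Equilibrium

Along a segment from $z^0$ to a feasible plan, safe steps can cover a fixed fraction of the remaining distance. The subsystems follow the segment, however, only if each cost is nonincreasing all along it. We show that some Pareto optimal endpoint always has this property.

**Proposition 9.** Let Assumption 2 hold and put $\rho=1-1/\Gamma$. There are a Pareto optimal plan $y$ and sets satisfying Assumption 3 such that (4) produces

$$z^t=y+\rho^t(z^0-y),\qquad g(z^t)\le\rho^t+\Gamma\rho^{t/2}.$$

In particular, $T_{\rm all}\le\lceil2\Gamma\ln(2\Gamma/\varepsilon)\rceil$ for $0<\varepsilon\le1$.

*Proof.* We construct $y$, realize the segment, and then bound the gap.

*Equilibrium:* Let $\mathcal F'$ be the intersection of $\mathcal F$ with a ball around $z^0$ that contains $\mathcal Z$ and has radius at least one. By (2),

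$$h(p):=\max_{z\in\mathcal F'}p^T(z-z^0)\ge\|p\|/\Gamma .$$

For $\|p\|\le1$, define incomes and budget sets by

$$m_i(p)=\varrho_i^2h(p)+1-\|p\|,\qquad\mathcal Y_i(p)=\{v_i\in\mathcal Z_i\mid p_i^T(v_i-z_i^0)\le m_i(p)\}.$$

Since $m_i(p)>0$, the point $z_i^0$ satisfies the budget inequality strictly. Hence $\mathcal Y_i(p)$ depends continuously on $p$. By Berge's maximum theorem, so does the unique minimizer $y_i(p)$ of $J_i$ on $\mathcal Y_i(p)$.

The correspondence

$$p\mapsto\arg\max_{\|p'\|\le1}\big(p'^T(y(p)-z^0)-h(p')\big)$$

on the unit ball has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $p$. Write $y=y(p)$.

If $y\notin\mathcal F'$, the maximum is positive by separation, and $\|p\|=1$ by homogeneity. Summing the budget inequalities then gives $p^T(y-z^0)\le h(p)$, a contradiction. Thus $y\in\mathcal F'$, the maximum is zero, and

$$p^T(v-y)\le0\qquad\text{for all feasible }v. \tag{17}$$

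*Realization:* Optimality of $y_i$ and (7) give, for all $v_i\in\mathcal Y_i(p)$,

$$(y_i-\zeta_i)^T(v_i-y_i)\ge0,\qquad\|v_i-y_i\|^2\le J_i(v_i)-J_i(y_i). \tag{18}$$

Take $v_i=z_i^0$. Then $\|z^0-y\|\le1$, so $\|z^{t+1}-z^t\|\le\rho^t/\Gamma$, while $s(z^t)\ge\rho^t\mathbf 1$. Moreover,

$$(z_i^{t+1}-\zeta_i)^T(z_i^t-z_i^{t+1})=\frac{\rho^t}\Gamma\Big((y_i-\zeta_i)^T(z_i^0-y_i)+\rho^{t+1}\|z_i^0-y_i\|^2\Big)\ge0 .$$

Hence Lemma 5 realizes every step.

*Gap:* Let $v\in\mathcal D(z^t)$ and $e_i=p_i^T(v_i-y_i)$. By convexity,

$$J_i(v_i)\le J_i(z_i^t)\le J_i(y_i)+\rho^t\varrho_i^2. \tag{19}$$

If $e_i\le0$, then $v_i\in\mathcal Y_i(p)$. By (18) and (19), $J_i(y_i)\le J_i(v_i)$ and $\|v_i-y_i\|\le\rho^{t/2}\varrho_i$. Using (17) and the Cauchy–Schwarz inequality,

$$\sum_{e_i>0}e_i\le\sum_{e_i\le0}|e_i|\le\rho^{t/2}\|p\| .$$

If $e_i>0$, then $p\ne0$. With $\lambda_i=e_i/(e_i+m_i(p))$, the point $(1-\lambda_i)v_i+\lambda_iz_i^0$ lies in $\mathcal Y_i(p)$. Since $J_i\ge0$,

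$$J_i(y_i)-J_i(v_i)\le\lambda_i\varrho_i^2\le\frac{e_i}{h(p)}\le\frac{\Gamma e_i}{\|p\|}.$$

Summation gives $J(y)-J(v)\le\Gamma\rho^{t/2}$. With (19), we obtain

$$g(z^t)\le\rho^t+\Gamma\rho^{t/2}\le2\Gamma\exp\big(-t/(2\Gamma)\big).$$

By Lemma 1, $y$ is Pareto optimal. □

Proposition 9 counts rounds only. It does not provide an efficient or distributed method for finding $y$.

## 5 Worst-Case Example

One family of problems, which we treat analytically, gives all three lower bounds.

### 5.1 Construction

Let $L=\Gamma/6\ge6$, $a\in[0,1]$ and $\sigma\in\{-1,1\}$. Two subsystems have plans $z_i=(\alpha_i,\beta_i)/3$ and costs

$$J_i=\tfrac19\big((\alpha_i+1)^2+\beta_i^2\big)+\tfrac1{36}.$$

The local constraints are

$$|\beta_i|\le a,\qquad a(a-\sigma\beta_i)\le\alpha_i\le1. \tag{20}$$

With $\bar\alpha=(\alpha_1+\alpha_2)/2$, the four coupled inequalities are

$$L|\alpha_1-\alpha_2|\le\bar\alpha,\qquad L|\beta_1-\beta_2|\le\bar\alpha. \tag{21}$$

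Initially $\alpha_i=1$ and $\beta_i=0$. All four slacks then equal one, and $J(z^0)\le1$. The nonzero eigenvalues of $G^TG$ are $18$, $36L^2$ and $36L^2$, so $\|G\|=\Gamma$.

Both subsystems want to descend into a funnel that narrows as $\bar\alpha$ decreases. The sign $\sigma$ determines on which side they should arrive, but it affects the constraints only near the bottom.

This is an MPC problem of the form in Sec. 2, with $N=2$ and no disturbance. Give each subsystem the state $(\alpha,\beta,c_1,c_2)$ and the dynamics $(\alpha,\beta)^+=u$, $c_1^+=0$, $c_2^+=c_1$. Take the initial state $(-1,0,\frac12,0)$, the target $\xi_i=(-1,0,0,0)$, the terminal set $\{\xi_i\}$, a large input box, and $Q_i,R_i$ equal to $1/18$ times the identity. As state constraints, use (20) and (21), with (21) and the lower bound on $\alpha_i$ relaxed by $3(1-2c_2)$. This relaxation vanishes at stage one and equals three otherwise. The only free variable is the first input $(\alpha_i,\beta_i)$.

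### 5.2 Performance Analysis

**Proposition 10.** For $\Gamma\ge36$ and $0<\varepsilon\le1/50$, the three lower bounds of Theorem 3 hold on this family.

*Proof.* By (20), $2\alpha_i+\beta_i^2-a^2\ge(\beta_i-\sigma a)^2$. Thus the feasible plan with $\alpha_i=0$ and $\beta_i=\sigma a$ minimizes both costs. Every feasible plan therefore satisfies

$$9g(z)=\sum_i(\alpha_i^2+2\alpha_i+\beta_i^2-a^2)\ge\max\big\{4\bar\alpha-2a^2,\ (\beta_1-\sigma a)^2\big\}. \tag{22}$$

Next, let $z,z'\in\mathcal F$ differ only in subsystem $i$. By (21), both $|\alpha_i'-\alpha_i|$ and $|\beta_i'-\beta_i|$ are at most $(\bar\alpha+\bar\alpha')/L$. Hence $\bar\alpha'\le\bar\alpha+(\bar\alpha+\bar\alpha')/12$, which gives $\bar\alpha'\le2\bar\alpha$. Since also $\alpha_i\ge\bar\alpha-\bar\alpha/(2L)$, we obtain

$$|\alpha_i'-\alpha_i|\le\frac{3\bar\alpha}L,\qquad|\beta_i'-\beta_i|\le\frac{3\bar\alpha}L,\qquad\alpha_i'\ge\frac{\bar\alpha}3. \tag{23}$$

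By (5), these bounds apply to each subsystem's move in each round.

*Unrestricted updates:* Take $a=0$. By (22), $g\le\varepsilon$ requires $\bar\alpha\le3\varepsilon$. By (23),

$$\bar\alpha^t\ge(1-3/L)^t\ge\exp(-36t/\Gamma).$$

Hence at least $\frac\Gamma{36}\ln\frac1{3\varepsilon}$ rounds are needed.

*Fixed sets:* Again take $a=0$, and suppose that $g(z^T)\le\varepsilon$. By (5), $\mathcal C_i^T\subseteq\mathcal S_i(z^T)$. By (23), the width of $\mathcal C_i^T$ in the coordinate $\alpha_i$ is at most $6\bar\alpha^T/L\le108\varepsilon/\Gamma$.

All earlier sets have the same width, and this width bounds the change of $\alpha_i$ in a round. Since $\bar\alpha$ has decreased by at least $1-3\varepsilon\ge0.9$, we get $T\ge\Gamma/(120\varepsilon)$.

*Myopic updates:* Take $a=7\sqrt\varepsilon$. The sets (20) for $\sigma=1$ and $\sigma=-1$ agree wherever $\alpha_i\ge2a^2$. By (23), the sets $\mathcal Z_i\cap\mathcal S_i(z)$ are therefore independent of $\sigma$ whenever $\bar\alpha\ge6a^2$.

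Consequently, the two runs coincide up to and including the first round $t^*$ with $\bar\alpha^{t^*}<6a^2$. For $t<t^*$, (22) gives $9g(z^t)\ge22a^2>9\varepsilon$. If there is no such round $t^*$, we are done.

Otherwise choose $\sigma$ such that $\sigma\beta_1^{t^*}\le0$. For $t\ge t^*$, the total cost does not exceed its value at $t^*$. Using (22), $0\le\alpha_i\le1$ and $|\beta_i|\le a$,

$$4\bar\alpha^t-2a^2\le9g(z^t)\le9g(z^{t^*})\le6\bar\alpha^{t^*}<36a^2 .$$

Thus $\bar\alpha^t\le10a^2$. By (23), $\beta_1$ changes by at most $30a^2/L$ in each subsequent round. Hence $|\beta_1^t-\sigma a|\ge a/2$ whenever

$$t^*\le t\le\frac L{60a}=\frac\Gamma{2520\sqrt\varepsilon}.$$

For these rounds, (22) gives $g(z^t)\ge a^2/36>\varepsilon$. □

**Remark 11.** The myopic lower bound uses only myopic information, feasibility, the inclusion $z_i^{t+1}\in\mathcal S_i(z^t)$, and a nonincreasing *total* cost. It therefore also covers sequential best responses, with each optimization counted as a round, and cooperative schemes that average unilateral best responses. The two hard problems differ only in $\sigma$. By Proposition 9, disclosing this one bit in advance permits exponential convergence.

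## 6 Conclusion

For linear-quadratic DMPC with affine coupled constraints and a strictly feasible initial plan, we bounded the number of rounds in which consistency constraints on whole plans can produce a nearly Pareto optimal plan. Translated sets need order $\Gamma/\varepsilon$ rounds, up to a logarithmic factor that we have not resolved. Myopically reshaped sets need order $\Gamma/\sqrt\varepsilon$, and Algorithm 1 attains this with neighbor-to-neighbor communication. Fully informed updates can converge exponentially. It remains open whether this last rate can be obtained with polynomial computation, and how the bounds change for nonlinear dynamics.
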